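# The Exact Price of a Non-convex Model in Target-based Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-based methods minimize a loss $\ell(f(\theta))$ by turning each expensive stochastic gradient of $\ell$ into cheap least-squares problems for the model $f$. Their global guarantees require the set of predictions to be convex. We determine what is achievable when this set is arbitrary. Suppose that the curvature of $\ell$ lies between $\mu$ and $L$, that the model class has $M$ members within radius $R$, and that the output is an ensemble of $k$ members. Given $N$ gradients with Gaussian noise of variance $\sigma^2$ per coordinate, we prove that the minimax excess loss is asymptotic to

$$\max_{0\le r\le R}\Big\{\,r\sigma\sqrt{\tfrac{2\log M}{N}}-\tfrac12\big(\mu-\tfrac Lk\big)r^2\Big\},$$

including the leading constant. Thus an ensemble of size $k$ costs exactly $L/k$ of the curvature of the loss. We also give an algorithm that uses the model only through least-squares fits and attains this value with a constant factor more gradients. For $k\ge 2L/\mu$, it reaches accuracy $\epsilon$ with the optimal $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ rounds of data collection, for every parameterization.

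## 1 Introduction

When gradients come from a simulator or an expert, they cost far more than model updates. Lavington et al. (2023) exploit this asymmetry for objectives $\ell(f(\theta))$. Their algorithm SSO queries the gradient of $\ell$ at the current predictions, or *targets*, and builds a quadratic surrogate in the target space. It then trains the model on the surrogate without further queries. The aim is a number of expensive queries governed by the condition number $\kappa=L/\mu$ of the loss, however badly the model is conditioned.

Their global analysis treats SSO as projected stochastic gradient descent, so it needs a convex set $\mathcal Z$ of attainable targets. D'Orazio et al. (2025) extend the approach to variational inequalities, keep this assumption, and leave its removal open. Convexity holds for linear models and for models that can fit every target. It typically fails for neural networks between these extremes. This paper treats arbitrary $\mathcal Z$, and asks how many gradients and how large an output are needed to match the best model.

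Two other lines of work give partial answers. The first is model selection aggregation, where the whole loss function of each sample is visible. Selecting one of $M$ models has rate $\sqrt{\log M/N}$, while mixing them has rate $\log M/N$ (Tsybakov, 2003; Juditsky et al., 2008; Lecué and Rigollet, 2014). For the squared loss, two models suffice (Audibert, 2007; Dai et al., 2012).

The second is sparse and low-rank optimization, where a relaxation of order $\kappa$ appears. Liu and Barber (2020) find the threshold $2\kappa-1$ for iterative thresholding. Axiotis and Sviridenko (2022) obtain order $\kappa$ by adaptive regularization, and Lin et al. (2026) prove conditional hardness. Methods with a weak proximal oracle (Allen-Zhu et al., 2017; Garber, 2026) use $O(\kappa\log(1/\epsilon))$ exact gradients and oracle calls. Garber shows that the number of oracle calls cannot be accelerated.

Neither line determines how noise, curvature and output size interact. Our contributions are as follows.

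**The exact minimax excess loss**: Theorem 4.5, the main result, proves the formula in the abstract for every $k$ and every $\mu\in[-L,L]$. The lower bound allows unlimited computation and arbitrary queries. For strongly convex losses and $\log N\ll\log M\ll N$, there are three regimes.

| Ensemble size | Minimax excess loss, up to a factor $1+o(1)$ |
|---|---|
| $k>\kappa$ | $\dfrac{k}{k-\kappa}\cdot\dfrac{\sigma^2\log M}{\mu N}$ |
| $k=\kappa$ | $\sigma R\sqrt{2\log M/N}$ |
| $k<\kappa$ | $\frac12(L/k-\mu)R^2$ |

The classical gap between selecting and mixing is the case $\kappa=1$.

**An optimal target-based algorithm**: Theorem 4.2 attains these rates up to an absolute constant using only least-squares fits. It applies to every compact $\mathcal Z$, with an offset width in place of $\log M$. It also covers the finite-sum oracle of Lavington et al. when the derivatives are bounded. For $k\ge2\kappa$, it has the optimal order in both gradients and rounds, and its number of fits is optimal up to a logarithm.

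**A limit on all least-squares surrogates**: Proposition 3.4 shows that the error in the third regime persists for a known separable loss, even after exponentially many fits with arbitrary weights and targets.

## 2 Problem Formulation

Let $\mathcal Z=\{f(\theta):\theta\in\Theta\}$ be a compact subset of a Euclidean space, contained in the ball of radius $R>0$ about the origin. We assume nothing else about $f$. A differentiable function $\ell$ has *curvature in* $[\mu,L]$ if, for all $y,z$,

$$\tfrac\mu2\|z-y\|^2\le \ell(z)-\ell(y)-\langle\nabla\ell(y),z-y\rangle\le\tfrac L2\|z-y\|^2. \tag{1}$$

Throughout, the loss satisfies (1) with $L>0$ and $-L\le\mu\le L$. The upper bounds use (1) only on $\operatorname{conv}\mathcal Z$. We write $\kappa=L/\mu$ when $\mu>0$. Let $z^*$ minimize $\ell$ over $\mathcal Z$, and put $\ell^*=\ell(z^*)$.

A *$k$-ensemble* is a convex combination of at most $k$ points of $\mathcal Z$. The goal is a $k$-ensemble $\hat z$ with small excess loss $\mathbb E\,\ell(\hat z)-\ell^*$. The *effective curvature* is

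$$\mu_k:=\mu-L/k .$$

The gradient oracle, queried at $y$, returns $\nabla\ell(y)+\xi$ with mean-zero noise $\xi$. A *round* is a batch of queries at one point. A *fit* approximately solves $\min_\theta\|f(\theta)-x\|^2$ for a vector $x$ chosen by the algorithm, and makes no queries.

*Example*: Let $f(\theta)$ list the predictions of a network with one hidden layer of width $w$. A $k$-ensemble is then a single network of width $kw$. If the original network has $d$ parameters of $q$ bits each, then $\log|\mathcal Z|\le dq$.

## 3 Deterministic Setting

We optimize over finitely supported distributions $\nu$ on $\mathcal Z$. Write $\bar\nu$ for the mean, $\operatorname{Var}\nu=\int\|z-\bar\nu\|^2d\nu$ for the variance, and $[z]$ for the point mass at $z$. Fix a parameter $\rho>0$ with $\rho\ge\mu_k$, and set

$$\Lambda=L-\mu+\rho,\qquad F(z)=\ell(z)+\tfrac{\rho-\mu_k}{2}\|z\|^2,\qquad Q(\nu)=F(\bar\nu)+\tfrac{L}{2k}\operatorname{Var}\nu .$$

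When $\mu_k>0$ we may take $\rho=\mu_k$, so that $F=\ell$. The variance penalty is that of $Q$-aggregation (Dai et al., 2012). Its coefficient is chosen to pay for Maurey's sampling argument (Pisier, 1981).

**Lemma 3.1.** *If $\hat z$ is the average of $k$ independent draws from $\nu$, then $\mathbb E\,\ell(\hat z)\le Q(\nu)$.*

The surrogate at a query point $y_t$ is

$$g_t(z)=F(y_t)+\langle\nabla F(y_t),z-y_t\rangle+\big(\tfrac L{2k}+\tfrac\rho4\big)\|z-y_t\|^2 .$$

It lies below $F$, whereas the surrogate of SSO lies above the loss. Algorithm 1 combines Nesterov's acceleration with many fits per gradient, in the spirit of conditional gradient sliding (Lan and Zhou, 2016). Below, $\operatorname{avg}$ is an average over an index running from $1$ to $T$.

> **Algorithm 1: (Stochastic) ensemble surrogate optimization**
>
> **Input**: $z_0\in\mathcal Z$, ensemble size $k$, parameter $\rho$, number of epochs $J$.
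>
> Set $T=\lceil12\sqrt{\Lambda/\rho}\,\rceil$, $\beta=\rho T/16$, $A_t=T+t$ and $(\nu,c)=([z_0],z_0)$.
>
> In each of the $J$ epochs, set $\nu_0=\nu$ and $v_0=p_0=c$. Then, for $t=1,\dots,T$:
>
> 1. Query the oracle at $y_t=(A_{t-1}\bar\nu_{t-1}+v_{t-1})/A_t$.
> 2. Set $u_1=p_{t-1}$. For $j=1,\dots,T$, fit $s_j\in\mathcal Z$ to the objective (2), or to (4) in the stochastic setting, and set $u_{j+1}=u_j+(s_j-u_j)/T$.
> 3. Set $v_t=\operatorname{avg}_js_j$, $\;p_t=\operatorname{avg}_ju_j$ and $\nu_t=(A_{t-1}\nu_{t-1}+\operatorname{avg}_j[s_j])/A_t$.
>
> End the epoch by setting $(\nu,c)=(\nu_T,\operatorname{avg}_tv_t)$.
>
> **Return** the average $\hat z$ of $k$ independent draws from the final $\nu$.

The algorithm uses $JT$ rounds and $JT^2$ fits, and all its queries lie in $\operatorname{conv}\mathcal Z$. With exact gradients, the objective of a fit is

$$g_{t,j}(z)=g_t(z)+\beta\langle u_j-p_{t-1},z-c\rangle . \tag{2}$$

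Completing the square turns this into a least-squares problem. The linear term discourages successive fits from drifting in a common direction. Individual fits may jump across $\mathcal Z$, but their average is stable enough for acceleration.

Define the potential

$$\Psi(\nu,c)=Q(\nu)-F(z^*)+\tfrac{\rho}{16}\|c-z^*\|^2,\qquad\Psi_0=\Psi([z_0],z_0).$$

**Lemma 3.2.** *Suppose an epoch maps $(\nu,c)$ to $(\nu',c')$, with the points $s_j\in\mathcal Z$ chosen in any way. Let $\Gamma=\operatorname{avg}_t\operatorname{avg}_j[g_{t,j}(s_j)-g_{t,j}(z^*)]$. Then*

$$\Psi(\nu',c')\le\tfrac12\Big(\Psi(\nu,c)+\Gamma-\tfrac\rho{32}\|c-z^*\|^2\Big).$$

**Theorem 3.3.** *If every fit satisfies $g_{t,j}(s_j)\le g_{t,j}(z^*)+\delta$ for some $\delta\ge0$, then*

$$\mathbb E\,\ell(\hat z)-\ell^*\le\tfrac{\rho-\mu_k}2R^2+2^{-J}\Psi_0+\delta .$$

Here the inner solver only has to do as well as $z^*$, and its errors do not accumulate. For $\mu_k>0$, the choice $\rho=\mu_k$ gives a linear rate. For $\mu_k\le0$, small $\rho$ gives an error arbitrarily close to $\frac12(L/k-\mu)R^2$.

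One might hope to remove this error with better surrogates, such as the Newton-weighted ones of Lavington et al. We now rule this out. Give $\mathbb R^n$ the norm $\|z\|^2=\frac1n\sum_i(z^i)^2$. A *weighted fit* takes $a\in\mathbb R^n_{\ge0}$ and $b\in\mathbb R^n$, and returns a minimizer of $\sum_i(a_i(z^i)^2+b_iz^i)$ over $\mathcal Z$.

**Proposition 3.4.** *Let $0\le\mu<L/k$ and $\epsilon>0$. There are a constant $c_0>0$ and a scalar function $\phi$ with curvature in $[\mu,L]$ such that, for infinitely many $n$, some random finite set $\mathcal Z\subset\mathbb R^n$ and some tie-breaking rule have the following property.*

*Let a randomized algorithm know $\ell(z)=\frac1n\sum_i\phi(z^i)$, access $\mathcal Z$ through $K$ weighted fits, and output a convex combination $\hat z$ of at most $k$ of the answers. With probability at least $1-(K+1)e^{-c_0n}$, the set $\mathcal Z$ lies in the ball of radius $1+\epsilon$ and*

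$$\ell(\hat z)-\ell^*\ge\tfrac12(L/k-\mu)-\epsilon .$$

In particular, such an algorithm needs at least $\kappa$ fits to reach arbitrarily small excess loss.

## 4 Stochastic Setting

Making every round accurate on its own would multiply the number of gradients by $T$. Instead, we keep all surrogates of the current epoch, and add simulated noise in place of the gradients that have not yet been collected. This adapts the random playout technique of Rakhlin et al. (2012), a form of following the perturbed leader (Kalai and Vempala, 2005).

We assume that the algorithm can sample an integrable random vector $\omega$ that dominates the noise. That is, conditionally on everything before a query, its noise $\xi$ has mean zero and

$$\mathbb E\,\psi(\xi)\le\mathbb E\,\psi(\omega)\quad\text{for every convex Lipschitz }\psi. \tag{3}$$

The *Gaussian oracle* has independent noises $\xi\sim\mathcal N(0,\sigma^2I)$, and we take $\omega$ with the same law.

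Consider an epoch with batch size $b$, and let $\xi_t$ be the average noise in round $t$. The algorithm knows $\tilde g_t(z)=g_t(z)+\langle\xi_t,z-c\rangle$ up to an additive constant. Put

$$S_t(z)=\tfrac\beta2\|z-c\|^2+\sum_{t'=1}^t\tilde g_{t'}(z).$$

Before each fit, let $W_{t,j}$ be $1/b$ times a sum of $(T-t)b$ fresh copies of $\omega$. The objective of the fit is

$$S_t(z)+\langle W_{t,j}+\beta(u_j-c),\,z-c\rangle . \tag{4}$$

This is again a single least-squares problem.

### 4.1 Theoretical Results

We first analyze Algorithm 1, then bound its noise term, and finally determine the minimax value.

#### 4.1.1 Convergence Analysis

The noise enters through an offset width, of the kind used by Liang et al. (2015) for least-squares regression. For independent copies $\omega_i$ of $\omega$, let

$$\mathrm w(m)=\sup_{c\in\operatorname{conv}\mathcal Z}\mathbb E\max_{z\in\mathcal Z}\Big\{\Big\langle\frac1m\sum_{i=1}^m\omega_i,\,c-z\Big\rangle-\frac\rho{32}\|z-c\|^2\Big\}.$$

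**Lemma 4.1.** *Assume (3), and suppose each fit minimizes (4) over $\mathcal Z$ to within $\delta$. Conditionally on the start of an epoch with batch size $b$,*

$$\mathbb E\,\Gamma\le\tfrac\rho{32}\|c-z^*\|^2+\mathrm w(Tb)+\delta .$$

So the $Tb$ gradients of an epoch count as one batch, although they were collected at $T$ adaptively chosen points. The first term cancels against the last term in Lemma 3.2.

**Theorem 4.2.** *Make the assumptions of Lemma 4.1. Suppose that $N\ge2JT$, and that $\mathrm w(m)\le16V/(\rho m)$ for some $V\ge0$ and all $m\le N$. In epoch $i$, use the batch size $b_i=\lceil\frac N{6T}(\frac23)^{J-i}\rceil$. Then Algorithm 1 makes at most $N$ queries, and*

$$\mathbb E\,\ell(\hat z)-\ell^*\le\frac{\rho-\mu_k}2R^2+\frac{192\,V}{\rho N}+2^{-J}\Psi_0+\delta .$$

#### 4.1.2 Controlling the Noise Term

**Proposition 4.3.** *The noise assumptions of Theorem 4.2 hold in the following cases.*

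*(a) For the Gaussian oracle and $|\mathcal Z|\le M$, they hold with $V=\sigma^2\log M$.*

*(b) Let $\ell(z)=\frac1n\sum_i\ell_i(z^i)$, $\|z\|^2=\frac1n\sum_i(z^i)^2$ and $|\mathcal Z|\le M$. Suppose that, on the interval $\{z^i:z\in\operatorname{conv}\mathcal Z\}$, each $\ell_i$ has curvature in $[\mu,L]$ with $\mu>0$ and satisfies $|\ell_i'|\le G$. Let a query at $y$ reveal a uniformly random index $i$ and $\ell_i'(y^i)$. For $\rho\le\mu$, the assumptions hold with $V=5G^2\log M$.*

Case (b) is the oracle of Lavington et al., and $\omega$ is an artificial derivative $\pm2G$ at a random example. For every $k>\kappa$, exact fits and $\rho=\mu_k$ give

$$\mathbb E\,\ell(\hat z)-\ell^*\le\frac{960\,G^2\log M}{(\mu-L/k)N}+2^{-J}\Psi_0 .$$

The bound does not depend on $n$. It needs neither convexity of $\mathcal Z$ nor interpolation, and it has no residual neighbourhood.

#### 4.1.3 The Minimax Excess Loss

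For the Gaussian oracle and $M\ge2$, define

$$\mathcal E_k(N,M)=\sup_{\mathcal Z}\ \inf_{\text{algorithms}}\ \sup_{\ell}\ \big(\mathbb E\,\ell(\hat z)-\ell^*\big).$$

Here $\mathcal Z$ ranges over sets of at most $M$ points in the ball of radius $R$, in any dimension, and $\ell$ ranges over losses satisfying (1). The algorithm knows $\mathcal Z$ and may be randomized. It makes $N$ queries at arbitrary points and outputs a $k$-ensemble. Put

$$\tau=\sigma\sqrt{\frac{2\log M}N},\qquad\Phi_k(\tau)=\max_{0\le r\le R}\Big\{\tau r-\frac{\mu_k}2r^2\Big\}=\begin{cases}\tau^2/(2\mu_k),&\tau<\mu_kR,\\ \tau R-\mu_kR^2/2,&\text{otherwise.}\end{cases}$$

**Proposition 4.4.**

*(a) For $\sigma>0$ and all $N\ge1$,*

$$\mathcal E_k(N,M)\le\Phi_k(\tau)+\frac{4LR^2+2\tau R}N .$$

*(b) Let $\sigma\ge0$, $\vartheta\in(0,1)$ and $\alpha=M^{-\vartheta^2/4}$. If $\alpha\le\frac12$ and $N+k\le M^{\vartheta/4}$, then for every $r\in(0,R]$,*

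$$\mathcal E_k(N,M)\ge(1-\vartheta)(1-\alpha)\,\tau r-\frac{\mu_k}2r^2-5\alpha Lr^2 .$$

*Both bounds also hold if the losses must be separable across coordinates and the queries must lie in $\operatorname{conv}\mathcal Z$.*

The hard instance hides one good model in two ways. Its first-order advantage is just below the noise level. The loss is also flatter in its direction, but this is visible only to queries that already point towards it. An ensemble that misses this model pays the full curvature $L$ on a squared distance of at least $r^2/k$.

**Theorem 4.5 (Main result).** *Fix $k\ge1$, $L>0$, $\mu\in[-L,L]$, $R>0$ and $\sigma>0$. If $N,M\to\infty$ with $\log N=o(\log M)$, then*

$$\mathcal E_k(N,M)=(1+o(1))\,\Phi_k(\tau).$$

*Moreover, let $\rho=\max\{\mu_k,14\tau/R\}$ and $N\ge2JT$. On every instance, Algorithm 1 with exact fits and the batch sizes of Theorem 4.2 has excess loss at most $\Phi_k(14\tau)+2^{-J}\Psi_0$.*

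The condition $\log N=o(\log M)$ says that the class is too large to test its members one at a time. It holds whenever $N$ is polynomial in $\log M$, the description length of a model.

### 4.2 Benefits of Target Optimization

Theorem 4.5 gives the exchange rate between data and model size. Let $N_\infty=\sigma^2\log M/(\mu\epsilon)$. In the first regime, solving $\Phi_k(\tau)=\epsilon$ gives

$$\frac{N_\infty}{N}+\frac{\kappa}{k}=1 .$$

An output $2\kappa$ times as large as the reference model therefore needs twice the data of an arbitrarily large one. The data requirement diverges as $k$ decreases to $\kappa$, until the slow rate takes over.

*Example*: Let $\kappa\ge2$, $k=\lceil2\kappa\rceil$ and $\rho=\mu_k$, so that $T=O(\sqrt\kappa)$. The cost of reaching excess loss $\epsilon$ is as follows.

| Resource | Algorithm 1 | Worst-case lower bound |
|---|---|---|
| Stochastic gradients | $O\big(\frac{\sigma^2\log M}{\mu\epsilon}+\sqrt\kappa\log\frac{\Psi_0}\epsilon\big)$ | $\Omega\big(\frac{\sigma^2\log M}{\mu\epsilon}\big)$, Theorem 4.5 |
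| Rounds | $O\big(\sqrt\kappa\log\frac{\Psi_0}\epsilon\big)$ | the same order |
| Fits | $O\big(\kappa\log\frac{\Psi_0}\epsilon\big)$ | $\kappa$, Proposition 3.4 |
| Models in the output | $\lceil2\kappa\rceil$ | $\kappa$, Theorem 4.5 |

The bound on rounds is the classical one for deterministic methods with exact gradients on a high-dimensional ball (Nemirovski and Yudin, 1983). No entry involves the smoothness or conditioning of $f$.

## 5 Discussion

A single quantity, $\mu-L/k$, governs stochastic target optimization over an arbitrary model class. Least-squares fits suffice to attain the resulting rates.

The results have the following limits.

- Theorem 4.2 assumes that fits are solved nearly globally, which can be computationally hard. The fits use all $n$ inputs, whereas SSO uses a mini-batch.
- The leading constant in Theorem 4.5 is attained by Algorithm 2 in Appendix B, which enumerates $\mathcal Z$. We do not know whether least-squares fits can attain it.
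- The lower bounds are worst-case over model classes, and the statistical one is for the Gaussian oracle.
- We have not shown that the number of rounds is optimal for $k$ close to $\kappa$.

The loss is also fixed throughout. Extending the formula to online imitation learning, where the state distribution changes with the policy, remains open.

## Organization of the Appendix

- A. Definitions
- B. Algorithms
- C. Proofs in the Deterministic Setting
- D. Proofs in the Stochastic Setting

## A Definitions

Let $F_\circ(z)=F(z)-\frac L{2k}\|z\|^2=\ell(z)+\frac{\rho-\mu}2\|z\|^2$. It has curvature in $[\rho,\Lambda]$, and

$$Q(\nu)=F_\circ(\bar\nu)+\tfrac L{2k}\int\|z\|^2d\nu .$$

Hence $Q$ is convex, and $Q([z])=F(z)$. For $y\in\operatorname{conv}\mathcal Z$, define

$$\begin{aligned}m_y(z)&=F(y)+\langle\nabla F(y),z-y\rangle+\tfrac L{2k}\|z-y\|^2\\&=F_\circ(y)+\langle\nabla F_\circ(y),z-y\rangle+\tfrac L{2k}\|z\|^2 .\end{aligned}$$

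Then $g_t(z)=m_{y_t}(z)+\frac\rho4\|z-y_t\|^2$. The curvature bounds for $F_\circ$ give, for every $\nu$,

$$\tfrac\rho2\|\bar\nu-y\|^2\le Q(\nu)-\int m_y\,d\nu\le\tfrac\Lambda2\|\bar\nu-y\|^2 . \tag{5}$$

Checking the two cases in the definition of $\Phi_k$ shows that, for $x>0$,

$$\rho=\max\{\mu_k,x/R\}\quad\Longrightarrow\quad\tfrac{\rho-\mu_k}2R^2+\tfrac{x^2}{2\rho}=\Phi_k(x). \tag{6}$$

We write $e_i$ for the $i$-th coordinate vector and $x_+=\max\{x,0\}$.

## B Algorithms

The following variant of exponential weights attains the leading constant for the Gaussian oracle. It is mirror descent on distributions over a finite $\mathcal Z$, with the Bregman divergence

$$D(\nu,\nu')=\tfrac{\sigma^2}\rho\operatorname{KL}(\nu\,\|\,\nu')+\tfrac\Lambda2\|\bar\nu-\bar\nu'\|^2 .$$

> **Algorithm 2: Entropic surrogate optimization**
>
> Let $\nu_0$ be uniform on $\mathcal Z$. For $t=1,\dots,N$:
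>
> 1. Make one query at $y_t=\bar\nu_{t-1}$, and let $\xi_t$ be its noise.
> 2. Form $\tilde q_t(z)=m_{y_t}(z)+\langle\xi_t,z-y_t\rangle+\frac\rho2\|z-y_t\|^2$, which is known up to an additive constant.
> 3. Set $\nu_t=\arg\min_\nu\{\int\tilde q_t\,d\nu+D(\nu,\nu_{t-1})\}$.
>
> **Return** the average of $k$ independent draws from $\frac1N\sum_{t=1}^N\nu_t$.

## C Proofs in the Deterministic Setting

### C.1 Proof of Lemma 3.1

We have $\mathbb E\hat z=\bar\nu$ and $\mathbb E\|\hat z-\bar\nu\|^2=\operatorname{Var}\nu/k$. By (1),

$$\mathbb E\,\ell(\hat z)\le\ell(\bar\nu)+\tfrac L{2k}\operatorname{Var}\nu\le Q(\nu).\qquad\blacksquare$$

Since $F(z^*)\le\ell^*+\frac{\rho-\mu_k}2R^2$, sampling from a random final distribution $\nu$ gives

$$\mathbb E\,\ell(\hat z)-\ell^*\le\tfrac{\rho-\mu_k}2R^2+\mathbb E\,Q(\nu)-F(z^*). \tag{7}$$

### C.2 Proof of Lemma 3.2

Write $\Delta_t=Q(\nu_t)-F(z^*)$, $\ \Sigma_t=\operatorname{avg}_j\|s_j-v_t\|^2$ and $d_t=v_t-p_t$. Note that $d_0=0$ and $T\ge12$.

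**Step 1: one round.** We have $\bar\nu_t-y_t=(v_t-v_{t-1})/A_t$ and $A_t\ge T$. Apply the upper bound in (5) to $\nu_t$, and the lower bound to $\nu_{t-1}$:

$$A_tQ(\nu_t)\le A_{t-1}Q(\nu_{t-1})+\operatorname{avg}_jm_{y_t}(s_j)+\tfrac\Lambda{2T}\|v_t-v_{t-1}\|^2 .$$

Here $m_{y_t}(s_j)=g_t(s_j)-\frac\rho4\|s_j-y_t\|^2$. Applying (5) to $[z^*]$ gives $F(z^*)\ge g_t(z^*)+\frac\rho4\|z^*-y_t\|^2$. Also,

$$\operatorname{avg}_j\|s_j-y_t\|^2+\|z^*-y_t\|^2\ge\tfrac12\operatorname{avg}_j\|s_j-z^*\|^2=\tfrac12\big(\|v_t-z^*\|^2+\Sigma_t\big).$$

Combining these facts,

$$\begin{aligned}A_t\Delta_t-A_{t-1}\Delta_{t-1}\le{}&\operatorname{avg}_jg_t(s_j)-g_t(z^*)-\tfrac\rho8\big(\|v_t-z^*\|^2+\Sigma_t\big)\\&+\tfrac\Lambda{2T}\|v_t-v_{t-1}\|^2 .\end{aligned} \tag{8}$$

**Step 2: the inner loop.** Let $I_t=\operatorname{avg}_j\langle u_j-p_{t-1},s_j-c\rangle$ and $U=\operatorname{avg}_j\|u_j-p_t\|^2$. Split $s_j-c=(u_j-c)+(s_j-u_j)$. The first part contributes

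$$\langle p_t-p_{t-1},p_t-c\rangle+U=\tfrac12\big(\|p_t-c\|^2-\|p_{t-1}-c\|^2+\|p_t-p_{t-1}\|^2\big)+U .$$

We have $u_1=p_{t-1}$ and $u_{j+1}-u_j=(s_j-u_j)/T$, so $u_{T+1}-u_1=d_t$. The second part therefore contributes

$$\sum_{j=1}^T\langle u_j-u_1,u_{j+1}-u_j\rangle=\tfrac12\|d_t\|^2-\tfrac1{2T}\operatorname{avg}_j\|s_j-u_j\|^2 .$$

The vectors $s_j-u_j$ have mean $d_t$, so $\operatorname{avg}_j\|s_j-u_j\|^2\le\|d_t\|^2+2\Sigma_t+2U$. It follows that

$$I_t\ge\tfrac12\big(\|p_t-c\|^2-\|p_{t-1}-c\|^2\big)+\tfrac12\|p_t-p_{t-1}\|^2+\tfrac14\|d_t\|^2-\Sigma_t/T .$$

Next, $v_t-v_{t-1}=(p_t-p_{t-1})+d_t-d_{t-1}$. By Cauchy–Schwarz,

$$\|v_t-v_{t-1}\|^2\le18\big(\tfrac12\|p_t-p_{t-1}\|^2+\tfrac18\|d_t\|^2+\tfrac18\|d_{t-1}\|^2\big).$$

Summing over $t$ and using $p_0=c$ gives

$$\sum_tI_t\ge\tfrac12\|p_T-c\|^2+\tfrac1{18}\sum_t\|v_t-v_{t-1}\|^2-\tfrac1T\sum_t\Sigma_t . \tag{9}$$

**Step 3: summation.** By (2), and then (9) and Young's inequality,

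$$\begin{aligned}\sum_t\big(\operatorname{avg}_jg_t(s_j)-g_t(z^*)\big)&=T\Gamma-\beta\sum_tI_t+\beta\langle p_T-c,z^*-c\rangle\\&\le T\Gamma+\tfrac\beta2\|c-z^*\|^2-\tfrac\beta{18}\sum_t\|v_t-v_{t-1}\|^2+\tfrac\beta T\sum_t\Sigma_t .\end{aligned}$$

Since $T^2\ge144\Lambda/\rho$, we have $\beta/18\ge\Lambda/(2T)$. We also have $\beta/T\le\rho/8$. Sum (8), and use $\sum_t\|v_t-z^*\|^2\ge T\|c'-z^*\|^2$:

$$2T\Delta_T-T\Delta_0\le T\Gamma+\tfrac{\rho T}{32}\|c-z^*\|^2-\tfrac{\rho T}8\|c'-z^*\|^2 .$$

Dividing by $2T$ proves the lemma. $\blacksquare$

### C.3 Proof of Theorem 3.3

Every epoch has $\Gamma\le\delta$. By Lemma 3.2, the final potential is at most $2^{-J}\Psi_0+\delta$. Since $Q(\nu)-F(z^*)\le\Psi(\nu,c)$, the claim follows from (7). $\blacksquare$

### C.4 Proof of Proposition 3.4

**Construction.** Let $\phi(x)=\frac L2x^2-\frac{L-\mu}2(|x|-1)_+^2$. This function is non-negative and has curvature in $[\mu,L]$. Fix $B\ge2$ and $\gamma\in(0,1)$. Let $n+1$ be a large power of two, and put $s=\lfloor\gamma n\rfloor$.

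Delete the all-ones column from a Sylvester–Hadamard matrix of order $n+1$. The resulting rows $h_0,\dots,h_n\in\{\pm1\}^n$ sum to zero, have norm one, and have pairwise inner products $-1/n$. Let $\mathcal Z_0$ consist of all vectors obtained from a row by replacing at most $s$ coordinates with values in $\{-B,0,B\}$.

Let $z_\circ$ have independent coordinates, equal to each of $\pm B$ with probability $1/(2B^2)$ and to zero otherwise. Set $\mathcal Z=\mathcal Z_0\cup\{z_\circ\}$. A weighted fit returns a fixed minimizer over $\mathcal Z_0$ unless $z_\circ$ is strictly better.

**A fixed fit rarely returns $z_\circ$.** Let $q_i(x)=a_ix^2+b_ix$ and $q(z)=\sum_iq_i(z^i)$. Let $\underline q_i$ and $\underline q_i+r_i$ be the minimum and maximum of $q_i$ on $\{-B,0,B\}$. Let $S$ index the $s$ largest $r_i$, and put $r=\min_{i\in S}r_i$.

The average of $q_i(h_j^i)$ over all rows is $a_i$. Hence some row has $\sum_{i\notin S}q_i(h_j^i)\le\sum_{i\notin S}a_i$. Replacing its coordinates in $S$ by minimizers shows that

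$$q(z_\circ)-\min_{\mathcal Z_0}q\ge\sum_{i\in S}\min\{q_i(z_\circ^i)-\underline q_i,\ r\}+\sum_{i\notin S}\big(q_i(z_\circ^i)-a_i\big).$$

The $n$ summands are independent, and each ranges over an interval of length at most $r$. Those outside $S$ have mean zero. Those in $S$ have mean at least $r/(2B^2)$, because each of the three values has probability at least $1/(2B^2)$.

If $r=0$, the sum is zero. Otherwise, Hoeffding's inequality shows that it is negative with probability at most $\exp(-s^2/(2B^4n))$.

Now fix the algorithm's random seed and run it on $\mathcal Z_0$. Its $K$ objectives are independent of $z_\circ$. By a union bound, the run on $\mathcal Z$ is identical except with probability $K\exp(-s^2/(2B^4n))$.

**Comparing losses.** Suppose the runs are identical. Then, outside at most $ks$ coordinates, $\hat z$ agrees with a convex combination $\bar h$ of at most $k$ rows. The coordinates of $\bar h$ lie in $[-1,1]$, and $\|\bar h\|^2\ge1/k-1/n$. Therefore

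$$\ell(\hat z)\ge\tfrac L2\big(\tfrac1k-\tfrac1n-k\gamma\big).$$

All points of $\mathcal Z_0$ have squared norm at most $1+\gamma B^2$. By Hoeffding's inequality, so does $z_\circ$, except with probability $e^{-2\gamma^2n}$. When it does,

$$\ell^*\le\ell(z_\circ)=\|z_\circ\|^2\,\frac{\phi(B)}{B^2}\le(1+\gamma B^2)\Big(\frac\mu2+\frac LB\Big).$$

Choose $B$ large, then $\gamma$ small, and then $n$ large. The claim follows with $c_0=\gamma^2/(8B^4)$. $\blacksquare$

## D Proofs in the Stochastic Setting

### D.1 Proof of Lemma 4.1

All expectations are conditional on the start of the epoch. For $0\le t\le T$, define

$$H_t(u)=\mathbb E_W\min_{z\in\mathcal Z}\big\{S_t(z)+\langle W+\beta(u-c),z-c\rangle\big\}.$$

Here $W$ is $1/b$ times a sum of $(T-t)b$ independent copies of $\omega$, and only $W$ is integrated out. The function $H_t$ is concave.

The perturbation $W_{t,j}$ is independent of $(S_t,u_j)$. So the expected value of (4) at $s_j$ is at most $\mathbb E H_t(u_j)+\delta$. On the other hand, (4) equals

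$$g_{t,j}(z)+\Big[S_{t-1}(z)+\langle\xi_t+W_{t,j}+\beta(p_{t-1}-c),z-c\rangle\Big].$$

At $z=s_j$, the bracket is at least its minimum over $\mathcal Z$.

Condition on the history before round $t$ and on $W_{t,j}$. This minimum is then a concave Lipschitz function of each of the $b$ noise vectors that make up $\xi_t$. Replace them by independent copies of $\omega$, from the last to the first. By (3), no replacement increases the expectation. After all replacements, $\xi_t+W_{t,j}$ has the law used to define $H_{t-1}$. Hence the bracket at $s_j$ has expectation at least $\mathbb E H_{t-1}(p_{t-1})$, and

$$\mathbb E\,g_{t,j}(s_j)\le\mathbb E H_t(u_j)-\mathbb E H_{t-1}(p_{t-1})+\delta .$$

Concavity gives $\operatorname{avg}_jH_t(u_j)\le H_t(p_t)$. Averaging over $j$ and summing over $t$,

$$\mathbb E\sum_t\operatorname{avg}_jg_{t,j}(s_j)\le\mathbb E H_T(p_T)-H_0(c)+T\delta .$$

There is no perturbation in $H_T$. Evaluating its objective at $z^*$ gives

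$$H_T(p_T)\le\tfrac\beta2\|z^*-c\|^2+\sum_t\operatorname{avg}_jg_{t,j}(z^*)+\sum_t\langle\xi_t,z^*-c\rangle .$$

The last sum has mean zero. Finally, $\beta/(2T)=\rho/32$, so $-H_0(c)\le T\,\mathrm w(Tb)$. Combining these bounds and dividing by $T$ proves the lemma. $\blacksquare$

### D.2 Proof of Theorem 4.2

The number of queries is $\sum_iTb_i\le N/2+JT\le N$. Let $\Psi_i$ be the potential after epoch $i$. Lemmas 3.2 and 4.1 give

$$\mathbb E\Psi_i\le\tfrac12\big(\mathbb E\Psi_{i-1}+\mathrm w(Tb_i)+\delta\big),\qquad\mathrm w(Tb_i)\le\frac{96V}{\rho N}\Big(\frac32\Big)^{J-i}.$$

Unrolling the recursion,

$$\mathbb E\Psi_J\le2^{-J}\Psi_0+\delta+\frac{48V}{\rho N}\sum_{i=1}^J\Big(\frac34\Big)^{J-i}\le2^{-J}\Psi_0+\delta+\frac{192V}{\rho N}.$$

Now apply (7). $\blacksquare$

### D.3 Proof of Proposition 4.3

Put $\eta=\rho/(16\sigma^2)$. Suppose that, for all $z\in\mathcal Z$ and $c\in\operatorname{conv}\mathcal Z$,

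$$\mathbb E\exp\big(\eta\langle\omega,c-z\rangle\big)\le\exp\big(\tfrac12\eta^2\sigma^2\|c-z\|^2\big). \tag{10}$$

Then $X_z=\sum_{i\le m}\langle\omega_i,c-z\rangle-\frac{m\rho}{32}\|c-z\|^2$ satisfies $\mathbb Ee^{\eta X_z}\le1$. By Jensen's inequality, $\mathbb E\max_zX_z\le\eta^{-1}\log M$. Thus $\mathrm w(m)\le16\sigma^2\log M/(\rho m)$.

(a) For the Gaussian oracle, (3) and (10) hold with equality.

(b) In the normalized inner product, $X=n\ell_i'(y^i)e_i$ is an unbiased gradient. Let $\omega=2G\varsigma\,ne_i$, where $i$ is uniform and $\varsigma$ is an independent random sign. Let $X'$ be an independent copy of $X$. For convex $\psi$,

$$\mathbb E\psi(X-\mathbb EX)\le\mathbb E\psi(X-X')\le\tfrac12\mathbb E\psi(2X)+\tfrac12\mathbb E\psi(-2X')\le\mathbb E\psi(\omega).$$

The last step holds because $x\mapsto\psi(xe_i)+\psi(-xe_i)$ is even and convex, and so is non-decreasing in $|x|$. This proves (3).

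Take $\sigma^2=5G^2$ and $u=c-z$. Strong convexity and $|\ell_i'|\le G$ give $|u^i|\le2G/\mu$. Since $\rho\le\mu$, we get $2G\eta|u^i|\le1$. Using $\cosh x\le1+0.6x^2$ on $[-1,1]$,

$$\mathbb Ee^{\eta\langle\omega,u\rangle}=\frac1n\sum_i\cosh(2G\eta u^i)\le1+2.4\,G^2\eta^2\|u\|^2 .$$

This implies (10). $\blacksquare$

### D.4 Proof of Proposition 4.4(a)

Run Algorithm 2 with $\rho=\max\{\mu_k,\tau/R\}$. Its queries lie in $\operatorname{conv}\mathcal Z$. Every $\nu_t$ has full support, and its optimality condition gives the three-point inequality

$$\int\tilde q_t\,d\nu_t+D(\nu_t,\nu_{t-1})\le\tilde q_t(z^*)+D([z^*],\nu_{t-1})-D([z^*],\nu_t).$$

Let $Y_t(z)=\langle\xi_t,z-y_t\rangle+\frac\rho2\|z-y_t\|^2$ and $\eta=\rho/\sigma^2$. The left side equals

$$\Big[\int m_{y_t}d\nu_t+\tfrac\Lambda2\|\bar\nu_t-y_t\|^2\Big]+\Big[\int Y_t\,d\nu_t+\tfrac1\eta\operatorname{KL}(\nu_t\|\nu_{t-1})\Big].$$

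By (5), the first bracket is at least $Q(\nu_t)$. By the Gibbs variational principle, the second is at least $-\eta^{-1}\log\int e^{-\eta Y_t}d\nu_{t-1}$. Given the past, $\mathbb Ee^{-\eta Y_t(z)}=1$ for every $z$. So the second bracket has non-negative expectation, by Jensen's inequality.

On the right side, (5) gives $\mathbb E\,\tilde q_t(z^*)\le F(z^*)$. Summing over $t$ and using the convexity of $Q$,

$$\mathbb E\,Q\Big(\frac1N\sum_t\nu_t\Big)-F(z^*)\le\frac{D([z^*],\nu_0)}N\le\frac{\tau^2}{2\rho}+\frac{2\Lambda R^2}N .$$

Our choice of $\rho$ gives $\Lambda\le2L+\tau/R$. The claim follows from (6) and (7). $\blacksquare$

### D.5 Proof of Proposition 4.4(b)

**Construction.** Work in $\mathbb R^M$ with the standard norm, and let $\mathcal Z=\{re_1,\dots,re_M\}$. Put $\tau'=(1-\vartheta)\tau$ and $\gamma=(L-\mu)/(1+\alpha)\le2L$. For $j=1,\dots,M$, define

$$\chi_j(z)=\tfrac12\big(z^j-\alpha\|z\|\big)_+^2,\qquad\ell^{(0)}(z)=\tfrac{L-\alpha\gamma}2\|z\|^2,$$

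$$\ell^{(j)}(z)=\ell^{(0)}(z)-\gamma\chi_j(z)-\tau'z^j .$$

The function $\chi_j$ is continuously differentiable. It vanishes, together with its gradient, outside the open convex cone $\{z^j>\alpha\|z\|\}$. Inside the cone, with $x=z/\|z\|$,

$$\nabla^2\chi_j(z)=(e_j-\alpha x)(e_j-\alpha x)^{\mathsf T}-\alpha(x^j-\alpha)(I-xx^{\mathsf T}).$$

There $\alpha<x^j\le1$, so $\|e_j-\alpha x\|^2=1-2\alpha x^j+\alpha^2\le1$. The eigenvalues of the Hessian thus lie in $[-\alpha,1]$. Every line meets the cone in an interval, so integrating along lines shows that $\chi_j$ has curvature in $[-\alpha,1]$. Hence $\ell^{(j)}$ has curvature in $[\mu,L]$.

**The output rarely uses the hidden model.** Fix an algorithm. Let $E_j$ be the event that some query $y$ has $\chi_j(y)>0$, or that $\hat z^j>0$. A single query has $\chi_j(y)>0$ for at most $\alpha^{-2}$ indices. So in any run, the number of events $E_j$ that occur is at most

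$$N\alpha^{-2}+k\le(N+k)M^{\vartheta^2/2}\le M^{3\vartheta/4}.$$

Let $P_j$, $P_j'$ and $P_0$ be the laws of the run under the losses $\ell^{(j)}$, $\ \ell^{(0)}-\tau'z^j$ and $\ell^{(0)}$ respectively. Couple the first two runs by using the same noise and random seed. They make the same queries up to and including the first one with $\chi_j(y)>0$. If there is no such query, they have the same output. Thus $P_j(E_j)=P_j'(E_j)$.

A run is determined by the seed and the $N$ residuals, each an oracle answer minus $\nabla\ell^{(0)}$ at the query point. The residuals are independent, with law $\mathcal N(0,\sigma^2I)$ under $P_0$ and $\mathcal N(-\tau'e_j,\sigma^2I)$ under $P_j'$. For $\sigma>0$ and $q=1/(1-\vartheta)$,

$$\Big(\mathbb E_0\Big(\frac{dP_j'}{dP_0}\Big)^q\Big)^{1/q}=\exp\Big((q-1)\frac{N\tau'^2}{2\sigma^2}\Big)=M^{\vartheta(1-\vartheta)}.$$

Hölder's inequality gives $P_j'(E_j)\le M^{\vartheta(1-\vartheta)}P_0(E_j)^\vartheta$. This also holds for $\sigma=0$, since then $P_j'=P_0$. By the concavity of $x\mapsto x^\vartheta$,

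$$\pi:=\frac1M\sum_jP_j(\hat z^j>0)\le M^{\vartheta(1-\vartheta)}\big(M^{3\vartheta/4-1}\big)^\vartheta=\alpha .$$

**Comparing losses.** The hidden model satisfies

$$\ell^{(j)}(re_j)=\tfrac{r^2}2\big(\mu+\gamma(2\alpha-\alpha^2)\big)-\tau'r\le\tfrac\mu2r^2+2\alpha Lr^2-\tau'r .$$

Every $k$-ensemble has $\|\hat z\|^2\ge r^2/k$, and $L-\alpha\gamma\ge0$. If $\hat z^j=0$, then $\ell^{(j)}(\hat z)=\ell^{(0)}(\hat z)\ge\frac L{2k}r^2-\alpha Lr^2$. In that case,

$$\ell^{(j)}(\hat z)-\ell^{(j)}(re_j)\ge\tau'r-\tfrac{\mu_k}2r^2-3\alpha Lr^2 .$$

In every case, this difference is at least $-Lr^2$. Indeed, $\hat z^j\le r$, and $|\ell^{(0)}-\gamma\chi_j|\le Lr^2/2$ on the ball of radius $r$.

The difference is a lower bound on the excess loss. Averaged over $j$, the expected excess loss is therefore at least

$$(1-\pi)\big(\tau'r-\tfrac{\mu_k}2r^2-3\alpha Lr^2\big)-\pi Lr^2\ \ge\ (1-\alpha)\tau'r-\tfrac{\mu_k}2r^2-5\alpha Lr^2 .$$

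The last step uses $\pi\le\alpha$ and $\mu_k\ge-2L$.

**Separable losses.** Use $\chi_j(z)=\frac12(z^j-\alpha r)_+^2$ instead, which makes every $\ell^{(j)}$ separable. This function has curvature in $[0,1]$ and the same value at $re_j$. It vanishes with its gradient when $z^j\le\alpha r$. A query in $\operatorname{conv}\mathcal Z$ has $\chi_j(y)>0$ for at most $\alpha^{-1}$ indices. The argument above therefore applies unchanged. $\blacksquare$

### D.6 Proof of Theorem 4.5

Since $\mu_k\le L$, taking $r=\min\{R,\tau/L\}$ gives

$$\Phi_k(\tau)\ge\min\{\tau R/2,\ \tau^2/(2L)\}.$$

Both $N\tau$ and $N\tau^2$ tend to infinity. Hence $N\Phi_k(\tau)\to\infty$ and $N\Phi_k(\tau)/\tau\to\infty$. Proposition 4.4(a) then gives $\mathcal E_k(N,M)\le(1+o(1))\Phi_k(\tau)$.

For the lower bound, fix $\vartheta\in(0,1)$. Because $\log N=o(\log M)$, the hypotheses of Proposition 4.4(b) eventually hold, and eventually $\alpha\le1/N$. Let $r$ attain the maximum that defines $\Phi_k(\tau)$. It satisfies $r>0$ and $\mu_kr\le\tau$, so $\tau r\le2\Phi_k(\tau)$. Therefore

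$$\mathcal E_k(N,M)\ge(1-2\vartheta-2\alpha)\Phi_k(\tau)-\frac{5LR^2}N=(1-2\vartheta-o(1))\,\Phi_k(\tau).$$

Letting $\vartheta\downarrow0$ proves the first claim.

For the second claim, apply Theorem 4.2 with $V=\sigma^2\log M$ and $\delta=0$. The noise term is

$$\frac{192V}{\rho N}=\frac{192\,\tau^2}{2\rho}\le\frac{(14\tau)^2}{2\rho}.$$

Identity (6) with $x=14\tau$ completes the proof. $\blacksquare$
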